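# Minimax Threshold Classification from a Mixture with Unknown Concentrations and a Small Labelled Sample in Case of Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Keywords:** multidimensional Bayesian threshold; mixture with varying concentrations; unknown concentrations; minimax risk

**Mathematics Subject Classification:** 62H30, 62G05, 62C20

## ABSTRACT

Rules with $n$ thresholds and $M\ge2$ classes are learned from $N$ unlabelled observations of a mixture and $\ell$ labelled objects of each class. The concentrations are an unknown function of an observed i.i.d. covariate with known law. This function belongs to an arbitrary given family in which every class has overall share at least $\kappa$. We define a number $r(n)$ by a minimum-energy problem on the family and put $\rho=\min\{r(n)/\sqrt N,\sqrt{n/\ell},1\}$. For any known prior probabilities, the minimax excess error is at most of order $\rho+\ell^{-1/2}$. For equal priors it is at least of order $\rho$, and it is of exact order $\rho+\ell^{-1/2}$ if the family is also closed under an interchange of two classes. The constants depend only on $\kappa$, polynomially. The order of $r(n)$ is found for step, Hölder and (for two classes) monotone concentrations.

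## 1. INTRODUCTION

Finite mixtures have been studied since the time of Pearson [2]. If the concentrations vary between observations and are known, the components can be estimated nonparametrically by weighted empirical distribution functions [3]. Classifiers built on such estimates were investigated in [4,5], and two thresholds with three classes in [6]. Kubaychuk [1] considered any fixed number of thresholds for two classes and studied the convergence in probability of an empirical-Bayesian estimator.

These constructions use the values of the concentrations. Suppose instead that a marker is recorded in many clinics and that the frequencies of the stages of a disease differ between clinics in an unknown way. One may know only that they change smoothly with the age of the patient, or monotonically in time. The components are then in general not identifiable [7,8], so some verified diagnoses are needed. We ask how much the unlabelled records are worth, given whatever is known about the concentrations.

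Learning from several unlabelled samples with known proportions is treated in [9,10], and a binary method without exact proportions in [11]. Concentrations of two-component mixtures are estimated in [12]. Minimax rates for two-state hidden Markov models near independence are obtained in [13]. Closest in spirit is the work on two conditionally independent views [14–16]. There, unlabelled data give a low-dimensional representation and a few labels complete the classifier. We use this two-stage plan. To our knowledge, matching bounds for an arbitrary family of concentrations and any number of classes have not been published.

We assume that the concentrations depend on an i.i.d. covariate with known law and that every class has overall share at least $\kappa$. For equal priors and a family closed under an interchange of two classes, Theorem 3.3.1 shows that the minimax excess error has the order

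$$\min\left\{\frac{r(n)}{\sqrt N},\ \sqrt{\frac n\ell},\ 1\right\}+\frac1{\sqrt\ell},$$

with constants depending only on $\kappa$. The upper bound holds for all known priors and needs no symmetry. The family enters only through $r(n)$, which is defined by Ingster's second-moment functional [17]. No convexity, compactness or entropy condition is imposed on the family, and no logarithm is lost.

The main difficulty is that several classes give several contrasts, whose strengths may be very different. A weak contrast may be visible only after the strong ones have been cancelled, to an accuracy that is itself unknown. We overcome this by obtaining a convex acceptance region from the energy and combining it with a volume argument. The concentrations are never estimated.

## 2. SETTING OF THE PROBLEM

An object belongs to one of $M\ge2$ classes with known prior probabilities $p_1,\dots,p_M$. In class $s$, its characteristic $\xi\in\mathbb R$ has an unknown atomless distribution $H_s$. For $n\ge1$, let $G_n$ be the family of rules

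$$g(\xi)=s_k\quad\text{if } t_k<\xi\le t_{k+1},\qquad k=0,\dots,n,$$

where $-\infty=t_0<t_1<\dots<t_n<t_{n+1}=\infty$ and $s_k\in\{1,\dots,M\}$. For $M=2$ it contains the rules of [1], up to their values at the thresholds. The probability of error is

$$L(g)=1-\sum_s p_sH_s\{g=s\}.$$

The unlabelled sample consists of i.i.d. pairs $(U_j,\xi_j)$, $j=1,\dots,N$. The covariate $U_j$ has a known law $\nu$ on an arbitrary measurable space, and

$$P\{\xi_j\in A\mid U_j\}=\sum_{s=1}^M w^s(U_j)H_s(A).$$

Given the covariates, this is a mixture with varying concentrations. The function $w=(w^1,\dots,w^M)$ takes values in the probability simplex and is an unknown member of a known nonempty family $\mathcal W$. Independently, $\ell\ge1$ labelled objects are drawn from each $H_s$. We study

$$\mathcal R=\inf_{\hat g}\ \sup_{w\in\mathcal W,\ H_1,\dots,H_M}\Big(E\,L(\hat g)-\inf_{g\in G_n}L(g)\Big),$$

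where $\hat g$ is any classifier built from the data, possibly at random.

Condition (A) is assumed throughout. Condition (B) is used only where stated.

**(A).** $\int w^s\,d\nu\ge\kappa>0$ for all $s$ and all $w\in\mathcal W$. In particular, $M\le1/\kappa$.

**(B).** $\mathcal W$ contains some $w$ together with the function obtained from it by interchanging two coordinates.

Write $a\cdot w=\sum_s a_sw^s$ and define the set of *contrasts*

$$\mathcal S=\{a\cdot w:\ w\in\mathcal W,\ |a|_\infty=1\}.$$

It is a symmetric subset of the unit ball of $L^2(\nu)$. The *energy* of a finitely supported probability measure $\pi$ on $\mathcal S$ is

$$\mathcal E_\pi(r)=\iint e^{r^2\langle x,x'\rangle}\,\pi(dx)\pi(dx')=\sum_{k\ge0}\frac{r^{2k}}{k!}\Big\|\int x^{\otimes k}\,\pi(dx)\Big\|^2. \tag{1}$$

For $\tau>0$ put

$$r(\tau)=\sup\{r\ge0:\ \inf_\pi\mathcal E_\pi(r)\le e^{\tau}\}\in(0,\infty].$$

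The energy is nondecreasing in $r$ and is at most $e^{r^2}$. By Jensen's inequality, $\mathcal E_\pi(\sqrt\vartheta\,r)\le\mathcal E_\pi(r)^\vartheta$ for $0<\vartheta\le1$. Hence

$$r(\tau)\ge\sqrt\tau,\qquad r(k\tau)\le\sqrt k\,r(\tau)\quad(k\ge1). \tag{2}$$

For a bounded function $f$, let $Hf=(\int f\,dH_s)_{s\le M}\in\mathbb R^M$. We call $f$ *normalized* if $\int f^2dH_s\le1$ for all $s$. The letters $C,c$ denote positive absolute constants unless stated otherwise. Further, $Z$ is a standard Gaussian vector, $\gamma_x$ is the law of $x+Z$, $\gamma=\gamma_0$, and $\Phi$ is the standard normal distribution function.

We use four known results.

- **(F1)** (Talagrand [18].) The quadratic transport distance satisfies $W_2^2(Q,\gamma_x)\le2\,\mathrm{KL}(Q\|\gamma_x)$.
- **(F2)** (Borell's reverse hypercontractivity [19].) If $F>0$ is $\gamma$-integrable and $F^\circ(z)=EF((z+Z)/\sqrt2)$, then $E\log F^\circ(Z)\ge2\log E\sqrt{F(Z)}$.
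- **(F3)** (Ehrhard [20].) For a convex set $K$, the function $x\mapsto\Phi^{-1}(\gamma_x(K))$ is concave.
- **(F4)** (See [21].) Let $\mathcal A$ be a countable class of VC dimension at most $d$, $d\ge1$. For every probability measure $Q$ and $\varepsilon\le1$, it has an $\varepsilon$-net of size at most $(C/\varepsilon)^{Cd}$ for the distance $Q(A\triangle A')$. The uniform deviation of an empirical measure of size $N$, over $\mathcal A$ or over its symmetric differences, has mean at most $C\sqrt{d/N}$. For $\tau\ge d$ it exceeds $C\sqrt{\tau/N}$ with probability at most $e^{-\tau}/4$.

## 3. MAIN RESULTS

In Sections 3.1 and 3.2 we assume that $r(\tau)$ is finite. By (2), this does not depend on $\tau$.

### 3.1. Testing Linear Relations Common to All Components

Small energy is the usual way to prove that a signal cannot be detected. The first lemma is a converse. Its test is the Hellinger test of Le Cam and Birgé (see [22]), and the bound on entropy by transport cost after smoothing is as in [23].

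**Lemma 3.1.1.** *Let $\tau\ge1$ and $R=3r(7\tau)$. There are orthonormal functions $e_1,\dots,e_D\in L^2(\nu)$ and a closed convex set $K=-K\subset\mathbb R^D$ such that, with $\Pi x=(\langle x,e_i\rangle)_{i\le D}$,*

$$\gamma(K)\ge1-e^{-\tau},\qquad \gamma_{R\Pi x}(K)\le\tfrac12\quad\text{for all }x\in\mathcal S.$$

**Proof.** *Step 1: finite dimension.* Put $\Theta(x)=((Rx/2)^{\otimes k}/\sqrt{k!})_{k\ge0}$, an element of the Hilbert sum of the spaces $L^2(\nu)^{\otimes k}$. By (1), the convex hull of $\Theta(\mathcal S)$ is at distance more than $e^{7\tau/2}$ from zero. So some unit vector $y$ satisfies

$$\inf_{x\in\mathcal S}\langle y,\Theta(x)\rangle>e^{7\tau/2}.$$

Since $\Theta(\mathcal S)$ is bounded, $y$ can be taken to be a finite sum of elementary tensors. Let $e_1,\dots,e_D$ be an orthonormal basis of the span of their factors. Projecting $x$ on this span does not change $\langle y,\Theta(x)\rangle$. Therefore every finitely supported probability measure $\pi'$ on $R\Pi\mathcal S$ satisfies

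$$\iint e^{\langle x,x'\rangle/4}\,d\pi'd\pi'\ge e^{7\tau}. \tag{3}$$

*Step 2: the set $K$.* Let $X\subset R\Pi\mathcal S$ be a finite symmetric $1/4$-net. Put $\Lambda_x(z)=e^{\langle x,z\rangle-|x|^2/2}$. Choose a probability measure $\pi$ on $X$ that maximizes

$$\alpha=E\sqrt{\Lambda(Z)},\qquad \Lambda=\int\Lambda_x\,\pi(dx).$$

By concavity, $\pi$ can be chosen symmetric. Differentiating towards a point mass gives

$$E\big[\Lambda_x(Z)/\sqrt{\Lambda(Z)}\big]\le\alpha,\qquad x\in X. \tag{4}$$

The $\pi$-average of the left side is $\alpha$, so equality holds on the support of $\pi$.

The set $K=\{\Lambda\le1\}$ is closed, convex and symmetric. Markov's inequality and (4) give $\gamma(K)\ge1-\alpha$ and $\gamma_x(K)\le\alpha$ for $x\in X$. Moving $x$ by at most $1/4$ changes $\gamma_x(K)$ by at most $1/8$. As $e^{-1}+1/8<1/2$, it remains to prove that $\alpha\le e^{-\tau}$.

*Step 3: an upper bound on entropy.* For $x$ in the support of $\pi$, let $Q_x$ be the probability measure with $\gamma$-density $\Lambda_x/(\alpha\sqrt\Lambda)$. Then $Q=\int Q_x\,d\pi$ has density $\sqrt\Lambda/\alpha$, and

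$$\mathrm{KL}(Q\|\gamma)+\int\mathrm{KL}(Q_x\|\gamma_x)\,d\pi=2\log(1/\alpha).$$

By (F1), convexity of $W_2^2$ and the triangle inequality,

$$W_2^2\Big(\int\gamma_x\,d\pi,\ \gamma\Big)\le8\log(1/\alpha).$$

Apply the random map $z\mapsto(z+Z)/\sqrt2$ to both measures. It preserves $\gamma$ and turns the mixture into $P'=\int\gamma_{x/\sqrt2}\,d\pi$. The images of two points $z,z'$ have divergence $|z-z'|^2/2$. By joint convexity of the divergence,

$$\mathrm{KL}(P'\|\gamma)\le4\log(1/\alpha). \tag{5}$$

*Step 4: a lower bound on entropy.* Let $\Lambda'$ be the $\gamma$-density of $P'$. For fixed $x$ put

$$F=\int e^{\langle x,x'\rangle/2}\Lambda_{x'}\,\pi(dx'),\qquad J(x)=\int e^{\langle x,x'\rangle/4}\,\pi(dx').$$

Then $\Lambda'(x/\sqrt2+z)=F^\circ(z)$. By the Cauchy–Schwarz inequality,

$$\sqrt{F\Lambda}\ge\int e^{\langle x,x'\rangle/4}\Lambda_{x'}\,\pi(dx').$$

Equality in (4) now gives $E\sqrt{F(Z)}\ge\alpha J(x)$. By (F2),

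$$\mathrm{KL}(P'\|\gamma)=\int E\log\Lambda'(x/\sqrt2+Z)\,\pi(dx)\ge2\log\alpha+2\int\log J\,d\pi.$$

Together with (5), this gives $\int\log J\,d\pi\le3\log(1/\alpha)$. Symmetry of $\pi$ implies $J\ge1$, so the set $\{J\le\alpha^{-6}\}$ has $\pi$-mass at least $1/2$. Apply (3) to $\pi$ conditioned on this set. We obtain $e^{7\tau}\le2\alpha^{-6}$, whence $\alpha\le e^{-\tau}$. ∎

The next lemma carries a Gaussian test over to a sample without any normal approximation. It rests on the classical fact that Gaussian and Poisson functionals have the same Fock space structure (see [24]).

**Lemma 3.1.2.** *Let $v_1,v_2,\dots$ be i.i.d. vectors in $\mathbb R^D$, and let $N'$ be an independent Poisson variable with mean $\lambda$. Suppose that $\Sigma=\lambda Ev_1v_1^{\top}\preceq I$, and put $x=\lambda Ev_1$. For bounded measurable $\phi$, let $\Psi(y)=E\phi(y+Z)$ and*

$$T\phi=\Big[\prod_{j\le N'}(1+\partial_{v_j})\Psi\Big](0),$$

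*where $\partial_v$ is the derivative along $v$. Then $T1=1$ and $E(T\phi)^2\le\int\phi^2d\gamma_x$.*

**Proof.** The definition also makes sense for $\phi=\Lambda_h$. In that case $\Psi(y)=e^{\langle h,y\rangle}$ and $T\Lambda_h=\prod_j(1+\langle h,v_j\rangle)$. Therefore

$$E[T\Lambda_h\,T\Lambda_{h'}]=e^{\langle h+h',x\rangle+h^\top\Sigma h'},\qquad \int\Lambda_h\Lambda_{h'}\,d\gamma_x=e^{\langle h+h',x\rangle+h^\top h'}.$$

The kernel

$$e^{h^\top h'}-e^{h^\top\Sigma h'}=e^{h^\top\Sigma h'}\big(e^{h^\top(I-\Sigma)h'}-1\big)$$

is positive semidefinite by Schur's product theorem. This proves the inequality for finite linear combinations of the $\Lambda_h$, which are dense in $L^2(\gamma_x)$.

Each derivative of $\Psi$ at zero is the $\gamma_x$-integral of $\phi$ times a polynomial divided by $\Lambda_x$. It is thus continuous in $\phi\in L^2(\gamma_x)$. Along an approximating sequence, $T\phi$ converges for every sample, and Fatou's lemma completes the proof. ∎

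A *Poisson sample of mean size $\lambda$* will mean $N'$ independent copies of $(U_1,\xi_1)$, with $N'$ as above. We now test a continuum of relations simultaneously. The correction by differences used below is in the spirit of self-correction [25].

**Lemma 3.1.3.** *Let $m=M+1$, $\tau\ge64m$ and $R=3r(7\tau)$. Let $f_1,\dots,f_m$ be fixed normalized functions, and write $f_b=\sum b_if_i$. From a Poisson sample of mean size $\lambda$ one can construct an open set $\hat B\subset\mathbb R^m$ such that, with probability at least $1-e^{-\tau/16}$:*

1. *every $b$ with $|b|_1\le1$ and $Hf_b=0$ belongs to $\hat B$;*
2. *every $b\in\hat B$ satisfies $|Hf_b|_\infty\le8R/\sqrt\lambda$.*

**Proof.** *Step 1: a seminorm.* Take $K$ and $\Pi$ from Lemma 3.1.1. The function $\psi(x)=\Phi^{-1}(\gamma_x(K))$ is finite, even and, by (F3), concave. Put $z=\psi(0)$. Since $\Phi(-z)\le e^{-\tau}$ and $\Phi(-y)\ge e^{-y^2}$ for $y\ge2$, we have $z\ge\sqrt\tau$.

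Let $\|\cdot\|_*$ be the seminorm with unit ball $\{\psi\ge z/2\}$. If $\|x\|_*\ge1$, concavity gives $\psi(x)\le z-\|x\|_*z/2$. Hence

$$\gamma_x(K)\ge1-e^{-\tau/8}\ \text{ if }\|x\|_*\le1,\qquad \gamma_x(K)\le e^{-\tau\|x\|_*^2/32}\ \text{ if }\|x\|_*\ge4. \tag{6}$$

Also $\|R\Pi x\|_*\ge1$ for $x\in\mathcal S$, because $\psi(R\Pi x)\le0$.

Put $x(b)=\sqrt\lambda\,\Pi(Hf_b\cdot w)$ and $q(b)=\|x(b)\|_*$. The seminorm $q$ is unknown but not random. It vanishes when $Hf_b=0$, and

$$q(b)\ge\sqrt\lambda\,|Hf_b|_\infty/R. \tag{7}$$

*Step 2: a test for each $b$.* For $|b|_1\le1$ the function $f_b$ is normalized. So the vectors

$$v_j=\lambda^{-1/2}f_b(\xi_j)\,(e_1(U_j),\dots,e_D(U_j))$$

satisfy the assumptions of Lemma 3.1.2 with $x=x(b)$. Let $\Omega$ be the set of $b$ with $|b|_1\le1$ for which $T1_K>1/2$. This set is computed from the data. Applying the lemma to $1_K$ and $1-1_K$ gives

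$$P\{b\in\Omega\}\le4\gamma_{x(b)}(K),\qquad P\{b\notin\Omega\}\le4\big(1-\gamma_{x(b)}(K)\big). \tag{8}$$

*Step 3: the volume of wrong decisions.* Let $B_k=\{b:|b|_1\le1,\ q(b)\le k\}$ and $V=\operatorname{vol}B_1>0$. For $k\ge1$ we have $B_k\subset kB_1$, so $\operatorname{vol}B_k\le k^mV$. Put $F=(B_1\setminus\Omega)\cup(\Omega\setminus B_4)$. By (6), (8) and Fubini's theorem,

$$E\operatorname{vol}F\le4V\Big(e^{-\tau/8}+\sum_{k\ge4}(k+1)^me^{-k^2\tau/32}\Big)\le8Ve^{-\tau/8}.$$

Since $\tau\ge64m$, Markov's inequality shows that $\operatorname{vol}F\le8^{-m}V/16$ with probability at least $1-e^{-\tau/16}$. On this event, $V/2\le\operatorname{vol}\Omega\le2\cdot4^mV$.

*Step 4: correction.* Define

$$\hat B=\big\{b\in\mathbb R^m:\ \operatorname{vol}(\Omega\cap(\Omega+b))>\tfrac14\,8^{-m}\operatorname{vol}\Omega\big\}.$$

This set is open, because the overlap is continuous in $b$. We work on the event of Step 3.

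If $b\in B_1$, then $B_1\cap(B_1+b)$ contains $(b+B_1)/2$. Thus

$$\operatorname{vol}(\Omega\cap(\Omega+b))\ge2^{-m}V-2\operatorname{vol}F>2^{-m-1}V\ge\tfrac14\,8^{-m}\operatorname{vol}\Omega.$$

This proves the first assertion.

If $q(b)>8$, then $B_4$ and $B_4+b$ are disjoint. The overlap is then at most

$$2\operatorname{vol}F\le8^{-m}V/8\le\tfrac14\,8^{-m}\operatorname{vol}\Omega.$$

So $q\le8$ on $\hat B$, and (7) gives the second assertion. ∎

### 3.2. Reduction of Each Component to $M$ Numbers

**Lemma 3.2.1.** *Let $u\ge1$, and let $\mathcal F$ be a nonempty family of at most $e^u$ fixed normalized functions. From a Poisson sample of mean size $\lambda$ one can select $\varphi_1,\dots,\varphi_M\in\mathcal F$ and numbers $b_i(f)\in[-1,1]$ such that, with probability at least $1-e^{-u}$,*

$$\Big|H\Big(f-\sum_ib_i(f)\varphi_i\Big)\Big|_\infty\le CM^{3/2}\frac{r(u)}{\sqrt\lambda}\qquad\text{for all }f\in\mathcal F.$$

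**Proof.** Apply Lemma 3.1.3 with $\tau=64(M+1)u$ to every $(M+1)$-tuple from $\mathcal F$. By the union bound, all its conclusions hold with probability at least $1-e^{-u}$.

Call a selection *admissible* if, for every $f$, the vector

$$(1,-b_1(f),\dots,-b_M(f))/(M+1)$$

lies in the set $\hat B$ of the tuple $(f,\varphi_1,\dots,\varphi_M)$. By the second assertion of Lemma 3.1.3 and (2), every admissible selection satisfies the required bound.

It remains to show that one exists. Among the vectors $Hf$, choose a basis of their span with the largest volume (a barycentric spanner [26]). By Cramer's rule, every $Hf$ has coordinates in $[-1,1]$ in this basis. If the basis has fewer than $M$ elements, add arbitrary members of $\mathcal F$ with zero coefficients. By the first assertion, this selection is admissible.

Since the sets $\hat B$ are open, an admissible selection with rational coefficients also exists. We take the first one in a fixed enumeration, or an arbitrary selection if there is none. ∎

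In the next theorem no labels are used, and $\xi$ may take values in any measurable space.

**Theorem 3.2.1.** *Let $\mathcal A$ be a countable class of VC dimension at most $d$, and let $\tau\ge d\ge1$. From the unlabelled sample one can construct functions $\varphi_1,\dots,\varphi_M$ and vectors $b(A)\in\mathbb R^M$, $A\in\mathcal A$, taking finitely many values and satisfying $|b(A)|_1\le CM\kappa^{-1/2}$, with the following property. With probability at least $1-e^{-\tau}$, the $\varphi_i$ are normalized and*

$$\max_s\ \sup_{A\in\mathcal A}\Big|H_s(A)-\sum_{i=1}^Mb_i(A)\int\varphi_i\,dH_s\Big|\le C\kappa^{-3}\frac{r(\tau)}{\sqrt N}. \tag{9}$$

**Proof.** Put $\delta=r(\tau)/\sqrt N$ and $\varepsilon=\sqrt{\tau/N}\le\delta$. If $N\le C\tau$, take $\varphi_i=0$ and $b=0$. Assume from now on that $N/\tau$ exceeds a large constant.

*Step 1: chaining.* Let $\hat H$ be the empirical measure of the first $\lceil N/2\rceil$ values $\xi_j$, and let $\bar H$ be their common law. Condition (A) gives $H_s\le\bar H/\kappa$. By (F4), except with probability $e^{-\tau}/4$,

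$$H_s(A\triangle A')\le\kappa^{-1}\big(\hat H(A\triangle A')+C\varepsilon\big)\qquad\text{for all }s\text{ and }A,A'\in\mathcal A\cup\{\varnothing\}. \tag{10}$$

Let $k^*\ge1$ be the least integer with $(2M)^{-2k^*}\le\varepsilon$. Put $\mathcal A_0=\{\varnothing\}$. For $1\le k\le k^*$, let $\mathcal A_k\subset\mathcal A$ be a $(2M)^{-2k}$-net for $\hat H$ with $\log|\mathcal A_k|\le Ckd\log(2M)$. Assign to each $A\in\mathcal A_k$ a nearest set $A'\in\mathcal A_{k-1}$, and let

$$\mathcal F_k=\{\zeta\,(2M)^{k-1}(1_A-1_{A'}):A\in\mathcal A_k\},\qquad\zeta=c\sqrt\kappa.$$

For small $c$, (10) makes all these functions normalized. For $A\in\mathcal A$, follow the chain starting at its nearest set $A^*\in\mathcal A_{k^*}$. This gives $f_k\in\mathcal F_k$ with

$$1_{A^*}=\zeta^{-1}\sum_{k=1}^{k^*}(2M)^{1-k}f_k,\qquad|H(1_A-1_{A^*})|_\infty\le C\varepsilon/\kappa. \tag{11}$$

*Step 2: compression from fine to coarse.* Extend the unused observations to an infinite i.i.d. sequence, and cut from it independent Poisson samples of mean sizes $\lambda_k=2^{-k}N/8$. They require more than the available $\lfloor N/2\rfloor$ observations with probability at most $e^{-cN}\le e^{-\tau}/4$. In that case we output zeros.

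Put $\mathcal G_{k^*+1}=\varnothing$. For $k=k^*,\dots,1$, apply Lemma 3.2.1 to $\mathcal F_k\cup\mathcal G_{k+1}$, using the $k$th sample and $u_k=Ck\tau\log(2M)$. Let $\mathcal G_k$ consist of the selected functions. At each step, the family is independent of the sample used. For large $C$, the total probability of failure is at most $\sum_k e^{-u_k}\le e^{-\tau}/4$. By (2), the error at step $k$ is at most

$$\delta_k=CM^{3/2}\sqrt{k2^k\log(2M)}\ \delta.$$

*Step 3: summation.* Let $Q_k$ act on formal linear combinations of members of $\mathcal F_k\cup\mathcal G_{k+1}$ by replacing each member with its selected combination of $\mathcal G_k$. It multiplies the $\ell_1$-norm of the coefficients by at most $M$. Put

$$y_{k^*}=f_{k^*},\qquad y_k=f_k+(2M)^{-1}Q_{k+1}y_{k+1}.$$

By induction, the coefficients of $y_k$ have $\ell_1$-norm at most 2. Hence $|H(y_k-Q_ky_k)|_\infty\le2\delta_k$. Moreover,

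$$\sum_k(2M)^{1-k}f_k=Q_1y_1+\sum_k(2M)^{1-k}(y_k-Q_ky_k).$$

Let $\varphi_1,\dots,\varphi_M$ be the functions selected at step $k=1$, and let $b(A)$ be the coefficients of $\zeta^{-1}Q_1y_1$. Then $|b(A)|_1\le2M/\zeta$, and $b(A)$ depends only on $A^*$. By (11), the left side of (9) is at most

$$\frac{C\varepsilon}{\kappa}+\frac2\zeta\sum_k4^{1-k}\delta_k\le C\kappa^{-3}\delta,$$

where we used $M\le1/\kappa$. ∎

### 3.3. The Minimax Excess Error

**Theorem 3.3.1.** *Let (A) hold, and put*

$$\rho=\min\big\{r(n)/\sqrt N,\ \sqrt{n/\ell},\ 1\big\}.$$

1. *For any known priors, $\mathcal R\le C\kappa^{-3}(\rho+\ell^{-1/2})$. This bound is achieved by an estimator with values in $G_n$.*
2. *For equal priors, $\mathcal R\ge cM^{-3/2}\rho$.*
3. *For equal priors and under (B), $\mathcal R\ge cM^{-3/2}(\rho+\ell^{-1/2})$.*

*The lower bounds remain valid if the components are required to have smooth densities and a Bayes rule belonging to $G_n$.*

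**Proof of 1.** The case $\ell=1$ is trivial. Otherwise, split the labelled objects of each class into two parts of size $\ell'=\lfloor\ell/2\rfloor$. Since the $H_s$ are atomless, it suffices to consider rational thresholds. The sets $\{g=s\}$ then form a countable class $\mathcal A$ of VC dimension at most $n+1$.

Let $g_0$ minimize the empirical error on the first labelled part, the classes being weighted by $p_s$. By (F4), its expected excess error is at most $C\sqrt{n/\ell}$. This settles the case $r(n)=\infty$.

For $k\ge1$, apply Theorem 3.2.1 with $\tau_k=k(n+1)$. Replace $\int\varphi_i\,dH_s$ in (9) by the mean of $\varphi_i$ over the first labelled part of class $s$. Call the resulting estimate $\hat H_s(A)$, and let $g_k$ maximize $\sum_sp_s\hat H_s\{g=s\}$.

Condition on an outcome of the unlabelled stage for which the conclusion of Theorem 3.2.1 holds with $\tau_k$. Each of the $M$ means has variance at most $1/\ell'$, so

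$$E\sup_A|\hat H_s(A)-H_s(A)|\le C\kappa^{-3}\frac{r(\tau_k)}{\sqrt N}+CM\kappa^{-1/2}\sqrt{M/\ell'}.$$

By (2), the conditional expected excess error of $g_k$ is at most

$$C\kappa^{-3}\big(\sqrt k\,r(n)/\sqrt N+\ell^{-1/2}\big). \tag{12}$$

Let $\hat L$ be the empirical error on the second labelled part. Choose $\hat g$ by minimizing $\hat L(g_k)+\sqrt{k/\ell'}$ over $k\ge0$. By Hoeffding's inequality and a union bound,

$$\chi=\sup_k\big(|\hat L(g_k)-L(g_k)|-\sqrt{k/\ell'}\big)_+$$

has mean at most $C/\sqrt\ell$. For every $k$,

$$L(\hat g)\le L(g_k)+2\sqrt{k/\ell'}+2\chi. \tag{13}$$

Let $I$ be the first $k\ge1$ for which the conclusion of Theorem 3.2.1 holds. It is independent of the labelled data. Also $P\{I>k\}\le e^{-k}$, so $E\sqrt I\le C$. Use (13) with $k=0$, and with $k=I$ together with (12). The smaller of the two resulting bounds and the trivial bound 1 give the assertion.

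**Proof of 2.** *Step 1: a prior.* Fix $0<r<r(n)$ and a measure $\pi$ with $\mathcal E_\pi(r)\le2e^n$. Represent each of its atoms as $a\cdot w$, and regard $\pi$ as a law of pairs $(a,w)$. Put

$$\operatorname{osc}a=\max_sa_s-\min_sa_s,\qquad S(a)=\{s:\ a_s\ge(\max a+\min a)/2\}.$$

We modify $\pi$ so that

$$\operatorname{osc}a\ge\tfrac12,\qquad S(a)=S\ \text{ is fixed},\qquad\log\mathcal E_\pi(r)\le18Mn. \tag{14}$$

If $\pi\{\operatorname{osc}a\ge1/2\}\ge1/2$, condition on this event and on the most likely value of $S(a)$ within it. The energy grows by a factor of at most $4^{M+1}$, and (14) follows.

Otherwise, half of the mass lies on contrasts that are everywhere at least $1/2$ or everywhere at most $-1/2$. One of these two kinds has mass at least $1/4$. Then $e^{r^2/4}/16\le2e^n$, so $r^2\le18n$. In this case a point mass at $a=(1,-1,\dots,-1)$ and any $w\in\mathcal W$ satisfies (14).

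*Step 2: the components.* Let $m=\lceil n/2\rceil$, and take $m$ pairs of disjoint intervals. Let $h_0$ be a smooth density with mass $1/(2m)$ in each interval, vanishing near the endpoints. For $\sigma\in\{-1,1\}^m$, let $\psi_\sigma$ equal $\sigma_i$ and $-\sigma_i$ on the two intervals of the $i$th pair. Let $H_s$ have density

$$h_s=h_0(1+\varepsilon a_s\psi_\sigma),\qquad\varepsilon^2=\vartheta\min\{r^2/N,\ n/\ell,\ 1\},\qquad\vartheta=\frac1{400M}.$$

The Bayes rule needs at most $2m-1\le n$ thresholds.

Draw $\sigma$ uniformly and $(a,w)$ from $\pi$, independently. Let $P$ be the joint law of $\sigma$ and the data, and let $P_0$ be this law for $\varepsilon=0$. Since $\int h_0\psi_\sigma=0$ and $\int h_0\psi_\sigma^2=1$,

$$E_0\Big(\frac{dP}{dP_0}\Big)^2\le e^{M\ell\varepsilon^2}\iint(1+\varepsilon^2\langle x,x'\rangle)^N\,d\pi\,d\pi\le e^{\vartheta Mn}\,\mathcal E_\pi(r)^\vartheta.$$

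Consequently $\mathrm{KL}(P\|P_0)\le19\vartheta Mn\le m/8$.

*Step 3: the loss.* For a classifier $\hat g$, put $y=1$ where $\hat g\in S$, and $y=-1$ elsewhere. Wherever $y\ne\psi_\sigma$, (14) gives $\max_sh_s-h_{\hat g}\ge\varepsilon h_0/4$. The excess error is therefore at least

$$\frac\varepsilon{8M}\Big(1-\int h_0\,y\,\psi_\sigma\Big)=\frac\varepsilon{8M}\Big(1-\frac1m\sum_{i\le m}\sigma_iy_i\Big),$$

where the $y_i\in[-1,1]$ are determined by $\hat g$. Under $P_0$ they are independent of $\sigma$, so $E_0\exp(\frac12\sum\sigma_iy_i)\le e^{m/8}$. The variational inequality for entropy gives

$$\tfrac12E\sum\sigma_iy_i\le\mathrm{KL}(P\|P_0)+m/8\le m/4.$$

Thus $\mathcal R\ge\varepsilon/(16M)$. It remains to let $r\uparrow r(n)$.

**Proof of 3.** Let (B) hold for classes 1 and 2. Use the densities above with $m=1$, $a=(1,-1,0,\dots,0)$ and $\varepsilon=1/(4\sqrt\ell)$. Take the concentrations $w$ if $\sigma=1$, and their interchanged version if $\sigma=-1$.

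The unlabelled sample has the same law in both cases. The laws of the labelled sample have divergence at most $6\ell\varepsilon^2$, so by Pinsker's inequality their total variation distance is below $1/2$. For any fixed rule, the two excess errors are nonnegative and add up to $2\varepsilon/M$. Hence $\mathcal R\ge\varepsilon/(2M)$. Together with assertion 2, this proves the claim. ∎

**Remark 3.3.1.** Fix $M$ and $\kappa$, and let the priors be equal. Let $n$, $\ell$ and $\mathcal W$ depend on $N$, with $\ell\le n$ and $\ell\to\infty$ however slowly. By assertions 1 and 2,

$$\mathcal R\to0\quad\text{if and only if}\quad N/r^2(n)\to\infty.$$

### 3.4. Evaluation of $r(n)$

**Lemma 3.4.1.** *Suppose that an orthogonal projection $\Pi$ of rank $D$ satisfies $\|\Pi x\|^2\ge\Delta>0$ on $\mathcal S$. Then $r^2(\tau)\le C(\tau+\sqrt{\tau D})/\Delta$ for $\tau\ge1$.*

**Proof.** We use Welch's argument [27]. Let $k=\lceil\tau\rceil$. The operator $\int x^{\otimes k}\otimes x^{\otimes k}\,d\pi$ has squared Hilbert–Schmidt norm $\iint\langle x,x'\rangle^{2k}d\pi\,d\pi$. Its compression to the symmetric tensors over the range of $\Pi$ has trace at least $\Delta^k$. That space has dimension at most $(e(D+k)/k)^k$. Keeping only the term of order $2k$ in (1), we get

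$$\mathcal E_\pi(r)\ge\Big(\frac{r^4\Delta^2}{4e\,k(D+k)}\Big)^k.$$

This exceeds $e^\tau$ when $r^4\Delta^2>4e^2k(D+k)$. ∎

**Theorem 3.4.1.** *If zero belongs to the weak closure of $\mathcal S$ in $L^2(\nu)$, then $r\equiv\infty$. Otherwise $\sqrt n\le r(n)\le C_{\mathcal W}\sqrt n$ for all $n$, where $C_{\mathcal W}$ depends only on $\mathcal W$ and $\nu$.*

**Proof.** In the first case, choose successively $x_1,\dots,x_k\in\mathcal S$ with $|\langle x_i,x_j\rangle|\le1/k$ for $i\ne j$. The uniform measure on them has energy at most $e^{r^2/k}+e^{r^2}/k$, which tends to 1 as $k\to\infty$.

In the second case, some weak neighbourhood of zero misses $\mathcal S$. So some projection of finite rank is bounded away from zero on $\mathcal S$. Apply Lemma 3.4.1 and (2). ∎

Thus, for a fixed family and equal priors, there are only two possibilities. Either no amount of unlabelled data improves the order $\min\{\sqrt{n/\ell},1\}$, or the order $\sqrt{n/N}+\ell^{-1/2}$ is attainable.

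For explicit rates, let $\nu$ be Lebesgue measure on $[0,1]$ and let $\kappa\le1/(4M)$. Consider all $w$ that satisfy (A) and whose Gram matrix $(\langle w^s,w^{s'}\rangle)$ has smallest eigenvalue at least $\Delta$. For $M=2$, this eigenvalue is comparable to the variance of the concentration, denoted by $\Delta$ in [1]. We impose one further restriction and define $D$ accordingly.

| Family | Restriction | $D$ |
|---|---|---|
| (a) | $w$ is constant on each of $D\ge4M$ equal intervals | the number of intervals |
| (b) | every $w^s$ is $\beta$-Hölder with constant 1, $0<\beta\le1$ | $\Delta^{-1/(2\beta)}$ |
| (c) | $M=2$ and $w^1$ is monotone, in either direction | $\log(1/\Delta)$ |

**Theorem 3.4.2.** *In cases (a)–(c), for $0<\Delta\le\Delta_0$ and all $n\ge1$,*

$$r^2(n)\asymp\frac{n+\sqrt{nD}}{\Delta}.$$

*Here $\Delta_0$ and the constants depend only on $M$ and $\beta$. Consequently, for equal priors and with constants depending also on $\kappa$,*

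$$\mathcal R\asymp\min\left\{\sqrt{\frac{n+\sqrt{nD}}{N\Delta}},\ \sqrt{\frac n\ell},\ 1\right\}+\frac1{\sqrt\ell}.$$

**Proof.** All three families satisfy (B), so it suffices to evaluate $r(n)$. In this proof, constants may depend on $M$ and $\beta$.

*Upper bounds.* Every contrast has $\|x\|^2\ge\Delta$. In (a), Lemma 3.4.1 applies directly. In (b), let $\Pi$ average over $\lceil CD\rceil$ equal intervals. Then $\|x-\Pi x\|\le\sqrt\Delta/2$, and the lemma applies again.

In (c), let $\Pi$ average over the cells cut by the points $2^{-k}$ and $1-2^{-k}$, $1\le k\le J$. A contrast $x$ is monotone and bounded by 1. Put $y=x-x(1/2)$. On each cell other than the two end cells, $|y|$ is at most the absolute mean of $y$ on the next cell outward. Hence

$$\|y\|^2\le2\|\Pi y\|^2+2^{3-J}.$$

On one half of $[0,1]$ we have $|\Pi x|\ge|x(1/2)|$, so $|x(1/2)|\le\sqrt2\,\|\Pi x\|$. These inequalities give $\|x\|\le5\|\Pi x\|+2^{(3-J)/2}$. Choose $J\asymp\log(1/\Delta)$ so that the last term is at most $\sqrt\Delta/2$, and apply Lemma 3.4.1.

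*Lower bounds.* Choose concentrations $w_0$ with $w_0^1=w_0^2$ and all $w_0^s\ge1/(2M)$, such that the Gram matrix of $w_0^2,\dots,w_0^M$ on $[1/2,1]$ is at least $cI$. To obtain them, start from the constants $1/M$. Add small bumps with disjoint supports in $[1/2,1]$ to the classes $s\ge3$, leaving a gap, and subtract half of their sum from classes 1 and 2. The bumps are step functions in (a) and have small Lipschitz constant in (b). For $M=2$, simply $w_0=(1/2,1/2)$.

Let $w=w_0+(\theta,-\theta,0,\dots,0)$, where $\theta$ is supported in $[0,1/2]$ and $|\theta|\le1/(4M)$. For $a\in\mathbb R^M$ and $a'=(a_1+a_2,a_3,\dots,a_M)$,

$$\|a\cdot w\|\ge\max\{c|a'|,\ |a_1-a_2|\,\|\theta\|-C|a'|\}\ge c\,\|\theta\|\,|a|.$$

So the eigenvalue condition holds if $\|\theta\|^2\ge C\Delta$. If $w$ also has the required shape, then $2\theta\in\mathcal S$.

In (a) and (b), let $\theta$ be a sum of $D'\asymp D$ disjoint congruent bumps with independent random signs, of height $C\sqrt\Delta$ and width of order $1/D$. Use indicators of cells in (a) and sufficiently wide tent functions in (b). The energy is at most

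$$\cosh(Cr^2\Delta/D')^{D'}\le\exp\big(C\min\{r^2\Delta,\ r^4\Delta^2/D\}\big).$$

This gives the required lower bound on $r(n)$.

In (c), put $u_j=2^j1_{[0,4^{-j}]}$, so that $\langle u_j,u_{j'}\rangle=2^{-|j-j'|}$. Fix a large constant $A$, and let $J\asymp\log(1/\Delta)$ be the largest integer with $A\sqrt\Delta\,2^{J+1}\le1/8$. Put $k=\min\{J,\lceil\sqrt{nJ}\rceil\}$. Take $k$ disjoint blocks of $\lfloor J/k\rfloor$ integers in $\{1,\dots,J\}$, and draw $j_i$ uniformly from the $i$th block, independently. The function

$$\theta=A\sqrt{\Delta/k}\ \sum_{i\le k}u_{j_i}$$

is monotone, is bounded by $1/8$, and satisfies $A^2\Delta\le\|\theta\|^2\le3A^2\Delta$.

For an independent copy $(j_i')$, put $h(j)=\sum_i2^{-|j-j_i'|}$. Then $h\le3$ and $\sum_jh(j)\le3k$. For $r^2=k/(192A^2\Delta)$, the energy equals $E\exp(\frac1{48}\sum_ih(j_i))$. Condition on the copy and use $e^v\le1+2v$ on $[0,1]$. The energy is then seen to be at most

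$$\exp\Big(\frac{k}{8\lfloor J/k\rfloor}\Big)\le e^{k^2/(4J)}\le e^n.$$

So $r^2(n)\ge ck/\Delta$. A point mass gives $r^2(n)\ge cn/\Delta$. Together these prove the claim. ∎

**Remark 3.4.1.** Case (a) describes $D$ equally likely sources with unknown class proportions. For fixed $\Delta$ and $\ell\to\infty$, consistent classification is possible once $N\gg n+\sqrt{nD}$. This allows $N\ll D$, when most sources contribute no observation at all.

## 4. CONCLUSION

For any number of classes and any family of unknown concentrations satisfying (A), we have shown that the single number $r(n)$ governs what an unlabelled sample can contribute to $n$-threshold classification. For equal priors, the upper and lower bounds have the same order under (B), and also without (B) whenever $\ell\ge N/r^2(n)$.

The results concern i.i.d. covariates with a known law and do not cover deterministic designs. For unequal priors only the upper bound is proved. We do not claim that the dependence on $M$ and $\kappa$ is optimal, or that the estimator is computationally efficient.
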